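# An Optimal Private Safe Screening Rule for Sparse Logistic Regression and the Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe screening rules remove features whose coefficients are certain to vanish in an $\ell_1$-regularized model. Khanna, Lu and Raff posed the construction of an effective differentially private screening rule as an open problem. We solve it with a **du**al **pe**rturbation **s**creening rule (Dupes). Dupes is $(\epsilon,\delta)$-private, never discards an active feature, and needs only bounded data. For sparse logistic regression with $n$ records and penalty $\lambda$, it discards every feature whose slack in the optimality conditions exceeds
$$\tilde O\Big(\frac1{\sqrt{\lambda n\epsilon}}+\frac{\sqrt k}{n\epsilon}\Big),$$
provided that at most $k$ features have smaller slack. We prove that this is optimal up to logarithmic factors. The rule also covers the Lasso. In contrast, safe regions built from the duality gap of a private primal solution have worst-case radius about $n^{-1/3}$.

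## 1 Introduction

The Lasso and sparse logistic regression are often fitted to medical, genetic and text data, where the features are numerous and the records are sensitive. Differential privacy [8] protects the records, but the added noise makes irrelevant features hard to recognize. A private method that removes such features, without losing any feature of the true solution, would give sparser models and reduce the noise needed afterwards.

Without privacy, this task is performed by safe screening. The SAFE rules [2], Slores [1] and the Gap Safe rules [3] enclose the dual solution in a region and discard the features whose constraints are slack throughout that region. Khanna, Lu and Raff [4] added noise to a rule of this kind, found that it performed poorly, and stated the design of an effective private screening rule as an open problem. Their later rule [5] also discards too many coefficients, and they weaken it to reduce this effect. To our knowledge, neither rule has a safety guarantee. Smith and Thakurta [7] recover the Lasso support privately, under conditions such as restricted strong convexity. Selection by private marginal correlations [18] does not aim to preserve the solution.

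The best guarantee that we can assemble from earlier results is the following. Private Frank–Wolfe [6] has excess objective $\tilde O(n^{-2/3})$, so a safe ball around its output has radius $\tilde O(n^{-1/3})$. A better solver cannot shrink this ball in general, because $n^{-2/3}$ is nearly optimal for the private Lasso [6].

In this paper, we reach the optimal order $n^{-1/2}$ by releasing no primal solution at all. Our starting point is the central idea of Slores, due to Wang, Zhou, Liu, Wonka and Ye [1, Theorem 2]. Strong convexity of the dual problem confines its solution to a ball around the dual solution of a related problem, whatever the design. They compare two values of $\lambda$. We compare two data sets that differ in one record. The radius then becomes a bound on the Euclidean sensitivity of the whole dual vector, so one draw of Gaussian noise protects the tests for all features together. A boosting step converts the noisy vector into a bounded function that can be published.

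Several ingredients are borrowed. The stability argument refines that of Bousquet and Elisseeff [9]. Adding noise to an intermediate Euclidean representation is familiar from private query release [10]. The boosting step is that of Trevisan, Tulsiani and Vadhan [11], with private selection as in [12]. One of our two lower bounds uses fingerprinting codes [14, 15].

Dupes solves a smoothed version of the problem internally. Its purpose is therefore to reduce the dimension for later private computations, and it does not save solver time. Our results are theoretical, and we have not optimized constants.

## 2 Basics and Motivations

A data set consists of $n$ records $(x_i,y_i)$ with $x_i\in[-1,1]^p$ and $p\ge3$. Let $X$ be the matrix with rows $x_i$. For $\lambda\ge0$ and $B>0$, consider
$$\min_{\|\beta\|_1\le B}\;F(\beta)=\frac1n\sum_{i=1}^n\ell(\langle x_i,\beta\rangle,y_i)+\lambda\|\beta\|_1.\tag{P}$$
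We assume that $\ell(\cdot,y)$ is convex with a $1$-Lipschitz derivative $\ell'$, and that $|\ell'|\le G$ on $[-B,B]$. There are two main examples.

- **Sparse logistic regression.** Here $\ell(u,y)=\log(1+e^{-yu})$ with $y=\pm1$, and we take $G=1$ and $B=1/\lambda$.
- **The Lasso.** Here $\ell(u,y)=\frac12(y-u)^2$ with $|y|\le1$, and $G=1+B$. The constrained form has $\lambda=0$. The penalized form has $B=1/\lambda$.

In both penalized problems every solution satisfies $\lambda\|\beta\|_1\le F(0)<1$, so the constraint is inactive.

Write $\langle a,b\rangle_n=\frac1n\sum_ia_ib_i$, with norm $\|\cdot\|_n$. A point $\beta$ determines the dual vector
$$\theta(\beta)_i=-\ell'(\langle x_i,\beta\rangle,y_i).$$
All solutions $\beta^*$ of (P) have the same dual vector $\theta^*$, by Lemma 1 below. Define the *scores* $c^*$ and the *slacks* $\Delta_j^*$ by
$$c^*=\tfrac1nX^\top\theta^*,\qquad \Delta_j(c)=\max\{\lambda,\|c\|_\infty\}-|c_j|,\qquad\Delta_j^*=\Delta_j(c^*).$$
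The KKT conditions say that $c^*\in\Lambda\,\partial\|\beta^*\|_1$ for some $\Lambda\ge\lambda$. Consequently,
$$\Delta_j^*>0\;\Rightarrow\;\beta_j^*=0\text{ in every solution}.\tag{R1}$$
Each $\Delta_j$ is $2$-Lipschitz for $\|\cdot\|_\infty$, so approximate scores suffice:
$$\|c-c^*\|_\infty\le a\ \text{ and }\ \Delta_j(c)>2a\;\Rightarrow\;\beta^*_j=0\text{ in every solution}.\tag{R1$'$}$$

A screening rule outputs the set $\mathcal R$ of retained features. Let $\mathcal N_\gamma=\{j:\Delta^*_j\le\gamma\}$. The rule has *resolution $\gamma$ at budget $k$* if, on every data set,

- **(S)** $\mathcal R$ contains the support of every solution of (P);
- **(E)** $\mathcal R\subseteq\mathcal N_\gamma$ whenever $|\mathcal N_\gamma|\le k$.

Condition (S) is safety, and (E) is effectiveness. Section 6 shows that some dependence on $k$ is unavoidable.

For two laws, write $P\approx_{\epsilon,\delta}Q$ if $P(A)\le e^\epsilon Q(A)+\delta$ for every event $A$, and likewise with $P$ and $Q$ exchanged. Data sets are *neighbors* if they differ in one record. An algorithm is $(\epsilon,\delta)$-private if its output laws on any two neighbors are related in this way. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Appendix A lists the standard facts that we use.

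By (R1$'$), our task is to approximate the scores privately. Section 3 shows that the dual solution is stable. Section 4 releases a surrogate for it, and Section 5 derives the rule.

## 3 Bounding the Dual Solution across Neighboring Data Sets

Call $\Omega$ a *regularizer* if it is a proper closed convex function that is infinite outside $\{\|\beta\|_1\le B\}$. Let
$$F_\Omega(\beta)=\frac1n\sum_i\ell(\langle x_i,\beta\rangle,y_i)+\Omega(\beta).$$
Smoothness of the loss is equivalent to strong convexity of its conjugate. The following standard lemma expresses this property, which underlies the balls in [1, 3].

**Lemma 1.** *If $\beta^\circ$ minimizes $F_\Omega$, then for every $\beta$,*
$$\|\theta(\beta)-\theta(\beta^\circ)\|_n^2\le2\,[F_\Omega(\beta)-F_\Omega(\beta^\circ)].$$

A single record can move a primal solution between distant vertices of the $\ell_1$ ball. The dual solution moves very little.

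**Theorem 2.** *Let two data sets differ only in record $1$. Let $\beta,\beta'$ minimize their objectives $F_\Omega$, and let $\theta,\theta'$ be the corresponding dual vectors.*

*a) We have $\sum_{i\ge2}(\theta_i-\theta_i')^2\le4GB$.*

*b) If $\Omega$ is $\omega$-strongly convex for $\|\cdot\|_1$, then $\sum_{i\ge2}(\theta_i-\theta'_i)^2\le G^2/(n\omega)$.*

*Proof.* Put $s=\|\beta-\beta'\|_1$, and set $\omega=0$ in part a). Optimality gives $X^\top\theta/n\in\partial\Omega(\beta)$ and $X'^\top\theta'/n\in\partial\Omega(\beta')$. Hence
$$n\omega s^2\le\sum_{i\ge2}(\theta_i-\theta_i')\langle x_i,\beta-\beta'\rangle+\langle\theta_1x_1-\theta_1'x_1',\beta-\beta'\rangle.$$
Since $\ell'$ is nondecreasing and $1$-Lipschitz, the $i$th term of the sum is at most $-(\theta_i-\theta_i')^2$. The last term is at most $2Gs$. Therefore
$$\sum_{i\ge2}(\theta_i-\theta_i')^2\le2Gs-n\omega s^2.$$
Part a) follows from $s\le2B$. Part b) follows by maximizing over $s$. ∎

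Part b) lets us trade bias for stability, which is needed for the optimal dependence on $\epsilon$. For a sufficiently large absolute constant $C_0$, set
$$L=\log\frac{100np}{\delta},\qquad\rho=C_0L\sqrt{\frac{G(G+B)}{n\epsilon}},\qquad q=1+\frac1{\log p}.$$
Consider the smoothed problem
$$\min_{\|\beta\|_1\le B}\;F(\beta)+\frac{\rho^2}{4B^2}\|\beta\|_q^2.\tag{SP}$$
Fix a deterministic solver that returns a feasible $\hat\beta$ whose objective value is within $\zeta=G^2B^2L/(n\rho)^2$ of the minimum. Put $\hat\theta=\theta(\hat\beta)$ and $\hat c=X^\top\hat\theta/n$.

**Corollary 3.** *a) We have $\|\hat c-c^*\|_\infty\le\rho$.*

*b) For neighbors that differ in record $1$,*
$$\Big(\sum_{i\ge2}(\hat\theta_i-\hat\theta_i')^2\Big)^{1/2}\le\frac{7GB}{\rho}\sqrt{\frac Ln}.$$

## 4 Releasing the Dual Solution via Boosting

Corollary 3 suggests adding Gaussian noise to each coordinate of $\hat\theta$. This noise averages out in every score. However, the noisy coordinates can be much larger than $G$. Using them as weights would increase the influence of each record on all subsequent tests.

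We therefore replace the noisy vector by a bounded function with nearly the same scores. Let $\mathcal H$ consist of the $2p$ signed coordinate functions on $[-1,1]^p$. Inside $\langle\cdot,\cdot\rangle_n$, a function stands for its vector of values at $x_1,\dots,x_n$. Set
$$\sigma=\rho\sqrt{n/(2L)},\qquad\eta=L/\rho,\qquad T=\lceil G^2/\rho^2\rceil\le n.$$

> **Algorithm 1: the dual surrogate**
>
> 1. Compute $\hat\theta$ from (SP), and draw $\xi\sim N(0,\sigma^2I_n)$.
> 2. Set $f_1=0$. For $t=1,\dots,T$:
>    - draw $h_t\in\mathcal H$ with probability proportional to $\exp\big(\eta\langle h_t,\hat\theta+\xi-f_t\rangle_n\big)$;
>    - let $f_{t+1}$ be $f_t+\rho h_t$, clipped pointwise to $[-G,G]$.
> 3. Return the function $f=\frac1T\sum_{t=1}^Tf_t$.

The function $f$ is determined by $h_1,\dots,h_T$. Define its scores by
$$\tilde c=\frac1n\sum_if(x_i)\,x_i.$$

**Lemma 4.** *With probability at least $1-\delta/25$, we have $\|\tilde c-\hat c\|_\infty\le4\rho$.*

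The privacy proof has one delicate point. The noise $\xi_1$ multiplies the features of record $1$ in every round. Treating this as an ordinary change in the selection scores would lose a power of $\epsilon$. Because $\xi_1$ is symmetric and is never revealed, its first-order effect cancels.

**Lemma 5.** *Let $P^0$ be the law of a sequence $(h_1,\dots,h_T)$ in a finite set, with history-dependent conditional laws $\pi_t$. Let $g$ be a function on this set with $|g|\le1$. For real $w$, let $P^w$ have conditional laws proportional to $\pi_t(h)e^{wg(h)}$. Let $P$ be the mixture of the laws $P^w$ over $w\sim N(0,v/T)$, where $0<v\le1/4$. Then, for every event $A$ and every $\epsilon_1>0$,*

*a) $P^0(A)\le e^{v/2}P(A)$;*

*b) $P(A)\le e^{\epsilon_1}P^0(A)+\sqrt2\,e^{-\epsilon_1/(4v)}$.*

The privacy loss is thus proportional to the variance $v$, where a direct composition argument would give $\sqrt v$.

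**Theorem 6.** *Algorithm 1 is $(\epsilon/2,\delta/2)$-private.*

Corollary 3, Lemma 4 and Theorem 6 give a private function that reproduces all $p$ optimal scores to within $5\rho$ with high probability. No sparsity is assumed.

## 5 The Proposed Dupes Rule

Once $f$ is public, each number $\Delta_j(\tilde c)$ has sensitivity at most $4G/n$. We test these numbers with the sparse vector algorithm, stated as (F4) in Appendix A. For a sufficiently large absolute constant $C_1$, put
$$\tau=\frac{C_1GL^{3/2}\sqrt k}{n\epsilon}.$$

> **Algorithm 2: Dupes**
>
> 1. Obtain $f$ from Algorithm 1 and compute $\tilde c$.
> 2. Run the sparse vector algorithm on $\Delta_1(\tilde c),\dots,\Delta_p(\tilde c)$, with threshold $10\rho+\tau$, cap $k+1$ and privacy $(\epsilon/2,\delta/4)$.
> 3. If it reaches the cap, set $\mathcal R=\{1,\dots,p\}$. Otherwise let $\mathcal R$ be the set of flagged features.
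> 4. Check that $\|\tilde c-\hat c\|_\infty\le4\rho$, that each flagged $j$ has $\Delta_j(\tilde c)\le10\rho+2\tau$, and that each examined but unflagged $j$ has $\Delta_j(\tilde c)>10\rho$. If a check fails, replace $\mathcal R$ by $\{j:\Delta_j(\hat c)\le2\rho\}$.
> 5. Return $\mathcal R$.

The replacement in step 4 is rare enough to be charged to $\delta$. It makes the guarantees hold for every outcome of the noise. Apart from solving (SP), the rule takes $O(T)$ passes over the data.

**Theorem 7 (Dupes).** *Algorithm 2 is $(\epsilon,\delta)$-private. With probability one, it satisfies (S) and (E) with*
$$\gamma=20\rho+2\tau=O\Big(L\sqrt{\frac{G(G+B)}{n\epsilon}}+\frac{GL^{3/2}\sqrt k}{n\epsilon}\Big).$$

Suppose, for example, that a solution has at most $k$ nonzero coefficients and that all other features have slack above $\gamma$. Then Dupes returns exactly its support. No eigenvalue condition or lower bound on the nonzero coefficients is required.

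Screening also improves the subsequent private optimization.

**Corollary 8.** *Let $\lambda\le G$. There is a $(2\epsilon,2\delta)$-private algorithm whose output $\tilde\beta$ has at most $k$ nonzero coefficients and, whenever $|\mathcal N_\gamma|\le k$, satisfies*
$$\mathbb E\,F(\tilde\beta)-F(\beta^*)=O\Big(\frac{GB\log(2k)\sqrt{k\log(2/\delta)}}{n\epsilon}\Big).$$

For fixed $G$, $B$ and $\epsilon$, this improves on the worst-case rate $n^{-2/3}$ when $k\ll n^{2/3}$, up to logarithms.

## 6 Optimality of the Rule

We now compare Dupes with all private rules, including those that are computationally unbounded or occasionally unsafe.

**Theorem 9.** *Consider sparse logistic regression or the penalized Lasso. Let $0<\lambda\le1/20$, $4\le k\le p$, $n\epsilon\ge8$ and $\delta\le1/(10n)$. Suppose that an $(\epsilon,\delta)$-private rule satisfies both (S) and (E) with probability at least $9/10$ on every data set. Then, for an absolute constant $c_0>0$,*

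*a) $\displaystyle\gamma\ge c_0\min\Big\{\lambda,\frac1{\sqrt{\lambda n\epsilon}}\Big\}$;*

*b) $\displaystyle\gamma\ge c_0\min\Big\{\lambda,\frac{\sqrt{k/\log k}}{n\epsilon}\Big\}$.*

Part a) uses only four features. Two are nearly collinear, and about $1/\epsilon$ records decide which of them is selected. That decision changes the slacks of the other two by much more than $1/(n\epsilon)$. Part b) embeds a fingerprinting code in the slacks.

In the penalized problems every slack is at most $\lambda$, so retaining all features has resolution $\lambda$. Combining this observation with Theorems 7 and 9 gives the following.

**Corollary 10.** *Under the conditions of Theorem 9, the best resolution of a private screening rule for sparse logistic regression is, up to a factor $O(L^2)$,*
$$\min\Big\{\lambda,\;\frac1{\sqrt{\lambda n\epsilon}}+\frac{\sqrt k}{n\epsilon}\Big\}.$$
*The same holds for the penalized Lasso when $\lambda$ is fixed, with constants depending on $\lambda$.*

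## 7 Conclusions

We have given a private screening rule that is always safe, and have determined the optimal resolution for sparse logistic regression up to logarithms. The rule rests on the stability of the dual solution, which holds even when the primal solution is unstable. The exact logarithmic factors, the optimal dependence on $\lambda$ for the squared loss, and the case $\delta=0$ remain open.

# Appendix

Below, $C$ denotes an absolute constant that may change from line to line.

## A Standard Facts on Privacy

The following facts are from [8].

**(F1) Composition and group privacy.** Post-processing preserves $\approx_{\epsilon,\delta}$. Suppose that the two laws of a first output are $(\epsilon_1,\delta_1)$-close and that, for each of its values, the conditional laws of a second output are $(\epsilon_2,\delta_2)$-close. Then the joint laws are $(\epsilon_1+\epsilon_2,\delta_1+\delta_2)$-close. If two data sets differ in $r\le1/\epsilon$ records, the output laws of an $(\epsilon,\delta)$-private algorithm satisfy $P(A)\le e\,(P'(A)+r\delta)$.

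**(F2) Gaussian mechanism.** For $\epsilon<1$, we have $N(u,\sigma^2I)\approx_{\epsilon,\delta}N(u',\sigma^2I)$ whenever $\|u-u'\|_2\sqrt{2\log(1.25/\delta)}<\epsilon\sigma$.

**(F3) Advanced composition.** Consider two laws on sequences of length $T$. Suppose that their conditional laws are $(\epsilon_0,0)$-close after every history, with $\epsilon_0\le1$. Then, for every $\delta>0$, the two laws are $(\epsilon_0\sqrt{2T\log(1/\delta)}+2T\epsilon_0^2,\ \delta)$-close.

**(F4) Sparse vector.** Given $p$ queries of sensitivity $S$, a threshold $b$ and a cap $K$, there is an $(\epsilon,\delta)$-private algorithm that examines the queries in order and stops after flagging $K$ of them. With probability at least $1-\alpha$, every flagged query is at most $b+a$ and every examined but unflagged query exceeds $b-a$, where
$$a=CS\sqrt{K\log(2/\delta)}\,\log(3p/\alpha)/\epsilon.$$
This is the algorithm Sparse of [8, Section 3.6], applied to the negated queries. The error bound is a union bound over its Laplace variables.

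## B Proof of Lemma 1

A convex function with a $1$-Lipschitz derivative satisfies
$$\ell(u)\ge\ell(u^\circ)+\ell'(u^\circ)(u-u^\circ)+\tfrac12(\ell'(u)-\ell'(u^\circ))^2.$$
Average this inequality over the records. Since $X^\top\theta(\beta^\circ)/n\in\partial\Omega(\beta^\circ)$, we also have
$$\Omega(\beta)\ge\Omega(\beta^\circ)+\langle X^\top\theta(\beta^\circ)/n,\ \beta-\beta^\circ\rangle.$$
The linear terms cancel when the two inequalities are added. ∎

## C Proof of Corollary 3

a) For large $C_0$ we have $\zeta\le\rho^2/4$. Since $\|\beta^*\|_q\le B$, comparing $\hat\beta$ with $\beta^*$ in (SP) gives
$$F(\hat\beta)\le F(\beta^*)+\rho^2/4+\zeta\le F(\beta^*)+\rho^2/2.$$
Lemma 1 yields $\|\hat\theta-\theta^*\|_n\le\rho$. Each column of $X$ has $\|\cdot\|_n$-norm at most $1$, so the claim follows from Cauchy–Schwarz.

b) For $q\in(1,2]$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$ [13]. Our choice of $q$ gives $\|u\|_1\le e\|u\|_q$. The regularizer in (SP) is therefore $\omega$-strongly convex for $\|\cdot\|_1$, with $\omega=\rho^2/(2e^2B^2L)$.

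By Theorem 2b), the exact dual solutions of the two smoothed problems differ on the common records by at most $\sqrt2e\,GB\sqrt{L/n}/\rho$ in Euclidean norm. By Lemma 1, each computed dual vector is within
$$\sqrt{2n\zeta}=\sqrt2\,GB\sqrt{L/n}/\rho$$
of the exact one. Finally, $\sqrt2e+2\sqrt2<7$. ∎

## D Proof of Lemma 4

Each $\langle h,\xi\rangle_n$ is centered Gaussian with variance at most $\sigma^2/n=\rho^2/(2L)$. Thus $\max_h|\langle h,\xi\rangle_n|\le\rho$, except with probability $2pe^{-L}$.

In each round, the probability that $\langle h_t,\hat\theta+\xi-f_t\rangle_n$ falls more than $\rho$ below its maximum over $\mathcal H$ is at most $2pe^{-\eta\rho}=2pe^{-L}$. Since $T\le n$, the total probability of these failures is at most $4npe^{-L}=\delta/25$. Outside them, for all $h$ and $t$,
$$\langle h,\hat\theta-f_t\rangle_n\le\langle h_t,\hat\theta-f_t\rangle_n+3\rho.\tag{1}$$

Because $\hat\theta\in[-G,G]^n$, clipping cannot increase the distance to $\hat\theta$. Hence
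$$\|\hat\theta-f_{t+1}\|_n^2\le\|\hat\theta-f_t\|_n^2-2\rho\langle h_t,\hat\theta-f_t\rangle_n+\rho^2.$$
Summing over $t$ gives
$$\frac1T\sum_t\langle h_t,\hat\theta-f_t\rangle_n\le\frac{G^2}{2\rho T}+\frac\rho2\le\rho.$$
Averaging (1) now shows that $\langle h,\hat\theta-f\rangle_n\le4\rho$ for every $h\in\mathcal H$. This is the claim. ∎

## E Proof of Lemma 5

Define
$$M=\sum_t\big(g(h_t)-\mathbb E_{\pi_t}g\big),\qquad\varphi_t(w)=\log\mathbb E_{\pi_t}e^{w(g-\mathbb E_{\pi_t}g)}.$$
Jensen's inequality and Hoeffding's lemma give $0\le\varphi_t(w)\le w^2/2$. The likelihood ratio of the mixture is
$$Z=\frac{dP}{dP^0}=\mathbb E_w\exp\Big(wM-\sum_t\varphi_t(w)\Big).$$

a) By Jensen's inequality and $\mathbb Ew=0$, we have $Z\ge\exp(-T\,\mathbb Ew^2/2)=e^{-v/2}$.

b) Put $U=M^2/T$. Since $\varphi_t\ge0$, we have $Z\le\mathbb E_we^{wM}=e^{vU/2}$.

Successive conditioning gives $\mathbb E_{P^0}e^{sM}\le e^{s^2T/2}$ for every real $s$. Integrating over $s\sim N(0,1/(2T))$ yields $\mathbb E_{P^0}e^{U/4}\le\sqrt2$.

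On the event $Z>e^{\epsilon_1}$ we have $U>2\epsilon_1/v$. Since $v\le1/4$, on this event
$$Z\le e^{U/8}\le e^{U/4}e^{-\epsilon_1/(4v)}.$$
Therefore $P(Z>e^{\epsilon_1})\le\sqrt2e^{-\epsilon_1/(4v)}$. On the complementary event, $P\le e^{\epsilon_1}P^0$. ∎

## F Proof of Theorem 6

If $\rho>G$, then $T=1$ and the output is $f=0$. Assume that $\rho\le G$, so that $T\le2G^2/\rho^2$. Fix neighbors $D,D'$ that differ, without loss of generality, in record $1$.

**Step 1: the common records.** Let $u=(\hat\theta_i+\xi_i)_{i\ge2}$. By Corollary 3b), the distance between its means under $D$ and $D'$, divided by $\sigma$, is at most
$$\frac{7\sqrt2\,GBL}{n\rho^2}\le\frac{10\epsilon}{C_0^2L}.$$
For large $C_0$, (F2) shows that the two laws of $u$ are $(\epsilon/4,\delta/4)$-close.

Now fix $u$. The variable $\xi_1$ is independent of $u$. Let $P,P'$ be the conditional laws of $(h_1,\dots,h_T)$ under $D,D'$. Let $P^0,P'^0$ be the corresponding laws with $\xi_1$ set to zero. Put $\epsilon_1=\epsilon/12$ and $\delta_1=\delta/12$.

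**Step 2: the changed record without its noise.** After a common history, the function $f_t$ is the same under both data sets. The selection scores defining $P^0$ and $P'^0$ differ only in the term $h(x_1)(\hat\theta_1-f_t(x_1))/n$ and its counterpart for $D'$. They therefore differ by at most $4G/n$.

Each round is thus $(\epsilon_0,0)$-close with $\epsilon_0=8\eta G/n$, and
$$\epsilon_0\sqrt T\le\frac{8\sqrt2\,LG^2}{n\rho^2}\le\frac{12\epsilon}{C_0^2L}.$$
For large $C_0$, (F3) gives $P^0\approx_{\epsilon_1,\delta_1}P'^0$.

**Step 3: the noise of the changed record.** The law $P$ is the mixture in Lemma 5, with $g(h)=h(x_1)$ and $w=\eta\xi_1/n$. Its parameter is
$$v=\frac{T\eta^2\sigma^2}{n^2}=\frac{LT}{2n}\le\frac{\epsilon}{C_0^2L}.$$
For large $C_0$, Lemma 5 gives
$$P(A)\le e^{\epsilon_1}P^0(A)+\delta_1,\qquad P'^0(A)\le e^{\epsilon_1}P'(A).$$
Combining these inequalities with Step 2, we obtain $P(A)\le e^{3\epsilon_1}P'(A)+3\delta_1$. The reverse inequality follows by symmetry. Hence $P\approx_{\epsilon/4,\delta/4}P'$ for every $u$.

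Composing with Step 1 by (F1) proves the theorem, since $f$ is a function of $(h_1,\dots,h_T)$. ∎

## G Proof of Theorem 7

**Privacy.** For fixed $f$, replacing a record changes $\tilde c$ by at most $2G/n$ in each coordinate. It therefore changes each query by at most $4G/n$. By Theorem 6, (F1) and (F4), steps 1–3 are $(\epsilon,3\delta/4)$-private.

Apply (F4) with $\alpha=\delta/100$. For large $C_1$, its error is at most $\tau$. Together with Lemma 4, this shows that a check in step 4 fails with probability at most $\delta/20$ on any data set. Step 4 thus changes the output law by at most $\delta/20$ in total variation. The final additive privacy parameter is at most
$$3\delta/4+(1+e^\epsilon)\delta/20<\delta.$$

**Safety and effectiveness.** Suppose that the checks pass. Then $\|\tilde c-c^*\|_\infty\le5\rho$, so $|\Delta_j(\tilde c)-\Delta_j^*|\le10\rho$ for every $j$.

If the cap is reached, all features are retained. Otherwise all features were examined, and every discarded feature has $\Delta_j(\tilde c)>10\rho$. In either case (S) holds by (R1$'$).

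Every flagged feature satisfies $\Delta_j^*\le20\rho+2\tau=\gamma$. If $|\mathcal N_\gamma|\le k$, the cap $k+1$ cannot be reached, and (E) follows.

If a check fails, Corollary 3a) gives $\mathcal N_0\subseteq\mathcal R\subseteq\mathcal N_{4\rho}$. Both (S) and (E) again hold. ∎

## H Proof of Corollary 8

Run Dupes, and return $0$ if $|\mathcal R|>k$. Otherwise apply noisy mirror descent, as in [19], to (P) restricted to $\mathcal R$. By (S), the restricted problem has the same optimal value.

The gradient of the average loss on $\mathcal R$ has Euclidean sensitivity at most $2G\sqrt k/n$. Take $K=n^2$ steps, adding to each gradient independent Gaussian noise with coordinatewise standard deviation
$$s=CG\sqrt{kK\log(2/\delta)}/(n\epsilon).$$
By composition of Gaussian mechanisms [16], this stage is $(\epsilon,\delta)$-private.

The noisy subgradients $z$ of $F$ are unbiased and satisfy $\mathbb E\|z\|_\infty^2\le V^2$, where $V=C(G+s\sqrt{\log(2k)})$. Stochastic mirror descent on an $\ell_1$ ball of radius $B$ in dimension at most $k$ has expected error at most $CBV\sqrt{\log(2k)/K}$ [17]. Substitution gives the stated bound. If $|\mathcal N_\gamma|\le k$, then (E) ensures that this branch is always taken. ∎

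## I Proof of Theorem 9

Let $r=\lfloor1/\epsilon\rfloor$, so that $1/(2\epsilon)\le r\le n/8$. All labels will equal $1$. Unused features are identically zero and have slack $\lambda$.

Let $\psi(z)$ be the prediction at which a record has dual value $z$. Thus $\psi(z)=\log(1/z-1)$ for the logistic loss and $\psi(z)=1-z$ for the squared loss. In both cases,
$$\psi\ge0.7\quad\text{and}\quad0<-\psi'\le7\qquad\text{on }[0.2,0.3].$$
A record with prediction $0$ has dual value $\theta_0$, equal to $1/2$ or $1$ respectively. A vector $\beta\ge0$ solves the penalized problem if its scores lie in $[-\lambda,\lambda]$ and equal $\lambda$ on its support.

### I.1 Proof of Part a)

Put $m=\lfloor(n-r)/2\rfloor$, $\nu=2m/n\ge3/4$ and $\lambda'=\lambda/\nu\le1/15$. Define
$$\kappa=\min\Big\{\lambda,\sqrt{\frac r{200\lambda n}}\Big\},\qquad w=50\lambda'\kappa,\qquad v=\frac{100\lambda\kappa^2n}{r\theta_0},$$
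$$a=4(\lambda'+w\kappa),\qquad b=4\lambda'-2\kappa.$$
Then $a\le4.5\lambda'$, $0<b\le4/15$, $w\le1/6$ and $0<v\le1$.

The data set $D$ has the following rows, together with one zero row if needed to reach $n$ records. All entries lie in $[-1,1]$.

| Number of rows | Features $1,2,3,4$ | Proposed dual value |
|---|---|---|
| $m$ | $(a+w,\ a-w,\ b-\frac12,\ b+\frac12)$ | $\frac14-\kappa$ |
| $m$ | $(a-w,\ a+w,\ b+\frac12,\ b-\frac12)$ | $\frac14+\kappa$ |
| $r$ | $(0,\ -v,\ 0,\ 0)$ | $\theta_0$ |

The proposed dual values give the scores
$$c_1=\nu(a/4-w\kappa)=\lambda,\qquad c_2=\nu(a/4+w\kappa)-rv\theta_0/n=\lambda,$$
$$c_3=\nu(b/4+\kappa/2)=\lambda,\qquad c_4=\nu(b/4-\kappa/2)=\lambda-\nu\kappa\ge0.$$

We now find a vector $\beta=(\beta_1,0,\beta_3,0)$ with these dual values. The last $r$ rows have prediction $0$, as required. Let $A$ be the average of $\psi(\frac14-\kappa)$ and $\psi(\frac14+\kappa)$, and let $H$ be half their difference. Then $A\ge0.7$ and $0<H\le7\kappa$. The remaining requirements are
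$$a\beta_1+b\beta_3=A,\qquad w\beta_1-\beta_3/2=H.$$
Their solution is
$$\beta_1=\frac{A/2+bH}{a/2+bw},\qquad\beta_3=\frac{wA-aH}{a/2+bw}.$$
Both coefficients are positive, because $wA\ge35\lambda'\kappa>31.5\lambda'\kappa\ge aH$. Thus $\beta$ is a solution. On $D$, feature $3$ is active and feature $4$ has slack $\nu\kappa$.

Obtain $D'$ by replacing the $r$ rows $(0,-v,0,0)$ with $(-v,0,0,0)$. Up to the order of the rows, this exchanges features $1$ and $2$, and also features $3$ and $4$. Hence feature $3$ has slack $\nu\kappa$ on $D'$.

Suppose that $\gamma<\nu\kappa$. Then $|\mathcal N_\gamma|=3\le k$ on $D'$. The rule retains feature $3$ with probability at least $0.9$ on $D$, and at most $0.1$ on $D'$. Group privacy gives
$$0.9\le e(0.1+r\delta)\le0.2e,$$
a contradiction. Therefore
$$\gamma\ge\nu\kappa\ge\tfrac34\min\{\lambda,(400\lambda n\epsilon)^{-1/2}\}.$$

### I.2 Proof of Part b)

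We use Tardos's theorem [14] in the form given in [15]. For every $N\ge2$, there is a random codebook $W\in\{0,1\}^{N\times d}$ with $d\le CN^2\log N$. It comes with a tracing procedure that shares its randomness and maps a word in $\{0,1\}^d$ to one of the $N$ rows or to none. For every randomized algorithm producing a word:

1. If the algorithm sees $W$, the probability that its word agrees with every constant column and no row is accused is at most $1/(10N)$.
2. If the algorithm sees $W$ without row $i$, the probability that row $i$ is accused is at most $1/(10N)$.

Choose
$$N=\Big\lfloor\min\Big\{c_1\sqrt{k/\log k},\ 4\lambda n/r\Big\}\Big\rfloor,$$
where the absolute constant $c_1$ is small enough that $d+1\le k$ whenever $N\ge2$. If $N<2$, the minimum in part b) is at most $C\min\{\lambda,1/(n\epsilon)\}$, and the claim follows from part a). Assume that $N\ge2$.

Assign $r$ records to each row of $W$, which is possible because $Nr\le n$. On a record assigned to row $i$, give feature $j\le d$ the value $4\lambda-(1-W_{ij})$. On all other records, give it the value $4\lambda$. Let feature $d+1$ equal $4\lambda$ on every record.

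Consider the dual vector whose coordinates all equal $1/4$. If column $j$ of $W$ has $z_j$ zeros, the score of feature $j$ is
$$\lambda-\frac{rz_j}{4n}\in[0,\lambda].$$
Any feature identically equal to $4\lambda$ has score $\lambda$. With coefficient $\psi(1/4)/(4\lambda)$, that feature alone produces this dual vector, and hence gives a solution. Thus each all-one column of $W$ corresponds to a feature in the support of some solution. Each all-zero column corresponds to a feature with slack $Nr/(4n)\le\lambda$.

Suppose that $\gamma<Nr/(4n)$. Then $|\mathcal N_\gamma|\le d+1\le k$. With probability at least $0.9$, the indicator word of $\mathcal R\cap\{1,\dots,d\}$ agrees with every constant column. By property 1, some fixed row $i$ is accused with probability at least $0.8/N$.

Replace row $i$ by the all-one row before constructing the data set. This changes at most $r$ records. By property 2, row $i$ is now accused with probability at most $0.1/N$. Apply group privacy conditionally on the codebook and the tracing randomness, and then average. Since $r\delta\le r/(10n)\le0.1/N$, we obtain
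$$\frac{0.8}N\le e\Big(\frac{0.1}N+r\delta\Big)\le\frac{0.2e}N,$$
a contradiction. Hence $\gamma\ge Nr/(4n)$, which proves part b). ∎
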